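# The Exact Exponent of Searching for Correlated Association Rules with Optimistic Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the branch-and-bound search of Morishita and Nakaya for the rule of maximum $\chi^2$ value can be improved in the worst case. Consider $d$ Boolean attributes, each of which may be tested for either value, and at most $2^{\alpha d}$ records, where $0<\alpha\le 1$ is a constant. Let $E(\alpha)$ be $1+\alpha$ for $\alpha\le 1/2$, $\alpha+H(\alpha)$ for $1/2\le\alpha\le 2/3$, and $\log_2 3$ for $\alpha\ge 2/3$, where $H$ is the binary entropy. We prove three results. (1) Their pruning bound, used on a different search tree, finds the optimal rule in time $2^{E(\alpha)d}d^{O(1)}$. (2) Unconditionally, no branch-and-bound search has a smaller exponent if its bounds are optimistic estimates, that is, if they remain valid for disjunctions of the discarded conjunctions. (3) No algorithm of any kind has a smaller exponent, unless satisfiability of CNF formulas with $v$ variables and clauses of unrestricted width can be decided in time $(2-\delta)^v$ times a polynomial, for some $\delta>0$. Both lower bounds persist when the optimum need only be approximated within a constant factor.

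## 1 Introduction

Exact search for statistically significant rules is used in marketing, genetics and subgroup discovery. Its cost is controlled by pruning, and a long line of work has sharpened the bounds used for this purpose. These bounds are usually compared by experiment. We ask whether any of them, or any other method, can lower the exponent of the worst-case running time.

### Correlated Association Rules

Morishita and Nakaya [13] consider rules of the form

$$(A_{i_1}=v_1)\wedge\dots\wedge(A_{i_k}=v_k)\Rightarrow(B=1),\qquad v_j\in\{0,1\},$$

and seek the assumption that maximizes the $\chi^2$ value. They show that this problem is NP-hard. They search the conjunctions in parallel, and prune a subtree when a bound derived from the convexity of $\chi^2$ shows that it contains no better rule.

With $d$ attributes there are $3^d$ conjunctions. With $n$ records, at most $2^dn$ of them are met by some record. NP-hardness does not say how much of this space has to be searched.

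### Motivating Example

**Example 1.1** Take a record $c$ and the $d$ records that differ from $c$ in one attribute. The $2^d$ conjunctions that $c$ meets select $2^d$ different subsets of this small cluster. Now place many clusters around random centers. A typical conjunction that is met by one center and tests enough attributes misses all the other clusters. Each cluster can therefore hold a search problem of its own on the same $d$ attributes. ∎

The example suggests that the cost could be the product of the number of clusters and the number of attribute sets. The obstacle is that some conjunctions meet many clusters, and their $\chi^2$ values could exceed those of the intended solutions. Our construction has to control all $3^d$ conjunctions while using few records per cluster.

### Related Work

The bound of [13] was developed by Morishita and Sese [14]. Grosskreutz et al. [6] study tight optimistic estimates, and Nijssen et al. [15] also exploit the records that no refinement can remove. Lemmerich et al. [11] treat numeric objectives.

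The hardness results in [13, 14], and Feldman's optimal inapproximability result for agreement with conjunctions [5], do not determine an exponent. Cygan et al. [4] prove a conditional lower bound of $(2-\epsilon)^d$ for hitting set on $d$ elements, whose solutions correspond to conjunctions with tests of one polarity. Backurs et al. [2] prove conditional lower bounds for boxes of maximum weight in constant dimension. Chandra and Markowsky [3] show that a Boolean function can have $\Omega(3^d/d)$ prime implicants, which is the closest precedent that we know for our unconditional bound. We know of no earlier result that determines the exponent of the problem of [13] for any $\alpha>0$.

The choice of hypothesis needs care. Recently reported algorithms refute the exponential time hypothesis, and with it the strong version for clauses of fixed width; see [12, 9]. We use the following statement instead, which Kundu et al. [9] list among the hypotheses not known to be ruled out.

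**Weak SETH.** There is no $\delta>0$ for which a deterministic algorithm decides the satisfiability of every CNF formula $F$ with $v$ variables, whatever the width of its clauses, in time $2^{(1-\delta)v}|F|^{O(1)}$.

### Overview

Let $\rho^*$ be the largest value of $\chi^2/n$, which is the largest squared correlation coefficient of a rule. The quantity that governs the search is

$$R=\min\{n,\,1/\rho^*\}.$$

Table 1 gives the worst-case cost when $R\le 2^{\alpha d}$, apart from reading the input.

| Range of $\alpha$ | Exponent $E(\alpha)$ | Cost at $R=2^{\alpha d}$, up to polynomial factors |
|---|---|---|
| $0<\alpha\le 1/2$ | $1+\alpha$ | $2^dR$ |
| $1/2\le\alpha\le 2/3$ | $\alpha+H(\alpha)$ | $\binom{d}{\alpha d}R$ |
| $\alpha\ge 2/3$ | $\log_2 3$ | $3^d$ |

Table 1: The Three Regimes

Section 3 attains these costs with the pruning bound of [13], and extends the result to interclass variance. Section 4 constructs hard databases with $n\le 2^{\alpha d}$. Section 5 derives two matching lower bounds on the exponent. The first is unconditional and applies to branch-and-bound search with optimistic estimates. The second assumes Weak SETH and applies to all deterministic algorithms. In particular, $2^{2d/3}$ records already force the exponent of exhaustive search.

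The lower bounds are the main contribution. They concern databases whose size is exponential in $d$, and they use tests of both polarities.

## 2 Preliminaries

### Records and Conjunctions

A database is a multiset of $n$ records with $d$ Boolean *conditional* attributes and a nonconstant *objective* attribute $B$. Unless stated otherwise, $B$ is Boolean. A record is *positive* if $B=1$, and $m$ denotes the number of positive records. A conjunction is identified with a string in $\{0,1,*\}^d$, and with the subcube of $\{0,1\}^d$ on which it holds. The dimension of the subcube is the number of stars.

The notation $O^*$ hides factors polynomial in $d$, $\log n$ and the length of a value of $B$.

### Chi-squared Value and Interclass Variance

A set $S$ of $x$ records, $y$ of which are positive, has the value

$$\chi^2(S)=\chi^2(x,y)=\frac{n\,(ny-mx)^2}{x(n-x)\,m(n-m)}.$$

The value is $0$ if $x\in\{0,n\}$. The value of a conjunction or disjunction is that of the set of records meeting it. We call $w=2y-x$ the *surplus* of $S$. If $m=n/2$, then

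$$\chi^2(S)=\frac{n}{n-x}\cdot\frac{w^2}{x}.\tag{1}$$

For a numeric objective, let $e_t$ be the value of $B$ in record $t$ minus the mean of $B$. The interclass variance of $S$ divided by the total variance is

$$\rho(S)=\frac{n\left(\sum_{t\in S}e_t\right)^2}{x(n-x)\sum_t e_t^2}\le 1 .$$

For a Boolean objective, $\rho(S)=\chi^2(S)/n$. We write $\rho^*$ for the maximum of $\rho$ over conjunctions, and put $R=\min\{n,1/\rho^*\}$, where $1/0=\infty$.

**Proposition 2.1** ([13, Theorem 3.2]) If $x$ records meet a conjunction and $y$ of them are positive, then every subset of these records has $\chi^2$ value at most $\max\{\chi^2(y,y),\chi^2(x-y,0)\}$.

The statement in [13] concerns descendants in a search tree, but its proof applies to every subset.

### Optimistic Estimates and Certificates

A branch-and-bound search evaluates some conjunctions individually and discards the others in sets, which we call *cells*. An *optimistic estimate* for a cell is a number that is at least the $\chi^2$ value of every disjunction of members of the cell.

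The bounds for $\chi^2$ in [13, 14, 6, 15] are of this kind. Each holds for every set of records that contains those meeting all members of the cell and is contained in those meeting the common tests. The records meeting a disjunction form such a set.

For $G\ge 1$, a *$G$-certificate* is a family of cells that covers all conjunctions, such that no disjunction of members of one cell has a value above $G$ times the optimum.

Suppose that a search discards a cell only when an optimistic estimate is at most $G$ times the best value found. Its discarded cells and its evaluated conjunctions, taken as singletons, form a $G$-certificate. The size of the smallest certificate is therefore a lower bound on its work. This is so for every initial conjunction, search tree, search order and number of processors. Skipping conjunctions that select the same records as an evaluated one is also covered, since they can be added to its cell.

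### The Exponent

Define

$$T(d,R)=\sum_{j=0}^d\binom dj\min\{2^j,R\},\qquad E(\alpha)=\max_{0\le\kappa\le 1}\bigl(H(\kappa)+\min\{\kappa,\alpha\}\bigr).$$

Then $T(d,2^{\alpha d})\le(d+1)2^{E(\alpha)d}$. The function $H(\kappa)$ increases up to $\kappa=1/2$, and $H(\kappa)+\kappa$ increases up to $\kappa=2/3$. Both decrease afterwards. The maximum is thus attained at $\kappa=1/2$, $\alpha$ or $2/3$, which gives the three rows of Table 1.

## 3 A Search That Attains the Exponent

### Few Conjunctions Survive the Bound

Let $X$ be a conjunction met by $x$ records. For a Boolean objective, let $\bar\rho(X)$ be the bound of Proposition 2.1 divided by $n$. For a numeric objective, let $\bar\rho(X)=1$ if $x>n/2$, and otherwise let

$$\bar\rho(X)=2\sum_{t\text{ meets }X}e_t^2\Big/\sum_t e_t^2 .$$

**Lemma 3.1** Every subset $S$ of the records meeting $X$ has $\rho(S)\le\bar\rho(X)$. For every set $J$ of attributes and every $0<\tau\le 1$, at most $3/\tau$ of the conjunctions that test exactly $J$ have $\bar\rho\ge\tau$.

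**Proof:** The first claim is Proposition 2.1 in the Boolean case. In the numeric case it follows from the Cauchy–Schwarz inequality.

The conjunctions that test exactly $J$ partition the records. In the Boolean case,

$$\frac{\chi^2(y,y)}{n}=\frac{y(n-m)}{(n-y)m}\le\frac ym,\qquad\text{and similarly}\qquad\frac{\chi^2(x-y,0)}{n}\le\frac{x-y}{n-m}.$$

A conjunction with $\bar\rho\ge\tau$ thus holds at least a $\tau$ fraction of the positive records or of the negative records. At most $2/\tau$ conjunctions do so. In the numeric case, at most one has $x>n/2$, and at most $2/\tau$ hold at least a $\tau/2$ fraction of $\sum_t e_t^2$. ∎

### Merged Projections

We use two standard devices: merging records that agree on the remaining attributes, as in [7], and searching repeatedly with a moving threshold, as in [8].

A node of depth $i$ is a string $z\in\{0,1,*\}^i$, regarded as a conjunction on the first $i$ attributes. Its children are $z0$, $z1$ and $z*$. Its *merged projection* has one entry for each vector of values that the last $d-i$ attributes take among the records meeting $z$. The entry stores the number of those records and their sums of $B$ and $B^2$. The projection has at most $2^{d-i}$ entries. The children's projections, and their values of $\rho$ and $\bar\rho$, can be computed in time $O^*(1)$ per entry.

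A *round* with threshold $\tau$ is a depth-first search that evaluates every node it generates. It expands a node if the depth is less than $d$, the projection is nonempty, and $\bar\rho\ge\tau$. We run rounds with $\tau=1,1/2,1/4,\dots$ as long as $\tau\ge 1/n$, and stop after a round that finds a value of at least $\tau$. If none does, we run a final round with $\tau=0$.

**Theorem 3.1** For a Boolean or numeric objective, this search finds an optimal conjunction in time $O^*(n+T(d,R))$ and space $O^*(n)$. For a Boolean objective it also yields a 1-certificate of size $O^*(T(d,R))$.

**Proof:** If $\tau\le\rho^*$, Lemma 3.1 shows that the round generates an optimal conjunction. Hence the output is correct, and every positive threshold used exceeds $\rho^*/2$. If the round with $\tau=0$ is reached, then $\rho^*<2/n$, so $n\le 2R$.

Fix a round, a depth $i$, and a set $J$ of the first $i$ attributes. At most $n$ nodes of this depth that test exactly $J$ are nonempty. By Lemma 3.1 and the preceding paragraph, at most $\min\{2^{|J|},6R\}$ of them are expanded. The projections expanded at depth $i$ therefore have at most $2^{d-i}T(i,6R)$ entries in total.

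Each subset of the first $i$ attributes extends in two ways to the first $i+1$, so $T(i+1,6R)\ge 2T(i,6R)$. The total is thus at most $T(d,6R)\le 6T(d,R)$. There are $d$ depths and $O(\log n)$ rounds. The root projection is built once, and only $O(d)$ projections are stored at a time.

In the last round, each generated node that is not expanded gives a cell, consisting of all its completions. These cells form the certificate. ∎

## 4 Databases That Encode Formulas

We enumerate some variables of a formula and give each assignment to them its own cluster. Within a cluster, the untested attributes of a conjunction encode the remaining variables. A conjunction that encodes a violation picks up many records of both classes, which destroy its significance. Pseudorandom signs make different clusters cancel in large subcubes.

### Parameters

Fix $0<\alpha\le 2/3$, $0<\epsilon\le 1/2$ and an integer $G\ge 1$. Put $\beta=\min\{1/2,1-\alpha\}$. Then

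$$1/3\le\beta\le 1/2,\qquad\alpha+\beta\le 1,\qquad E(\alpha)=\alpha+H(\beta).$$

Choose positive rationals $\theta\le\min\{\epsilon/20,\alpha/8\}$ and $\gamma\le 1/10$ with $H(2\gamma)\le\theta$. Choose an even integer $q\ge 4/\theta$. Let $b$ be a large constant such that $\theta b$ and $\gamma b$ are integers, and put

$$r=\gamma b,\qquad s=\lfloor\beta b\rfloor,\qquad h=\lceil(H(\beta)-2\theta)b\rceil,\qquad\eta=\binom{s-r}{r}\Big/\binom sr .$$

Since $\eta\le(1-r/s)^r$ tends to $0$ as $b$ grows, we may assume that $\eta\le 1/(5qG)$.

At most $2^{\theta b}$ subsets of $\{1,\dots,b\}$ differ from a given one in fewer than $2r$ elements. Greedy selection therefore gives at least $\binom bs2^{-\theta b}\ge 2^h$ sets of size $s$, any two of which share at most $s-r$ elements. Label $2^h$ of them by the strings in $\{0,1\}^h$, and call them *codewords*. Encoding groups of variables by sets of equal size is an idea from [4].

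The only growing parameter is an integer $K$, assumed sufficiently large. Put

$$D=Kb,\quad d=D+1,\quad g=K\lfloor(\alpha-6\theta)b\rfloor,\quad N=g+Kh,\quad V=2^{\theta D},\quad M=\binom sr^K .$$

Then

$$N\ge(E(\alpha)-9\theta)D\ge(E(\alpha)-\epsilon/2)\,d.\tag{2}$$

We identify points of $\{0,1\}^D$ with subsets of $\{1,\dots,D\}$, and write $\oplus$ for symmetric difference. Divide the coordinates into $K$ *blocks* of size $b$, and write $Z_\ell$ for the part of $Z$ in block $\ell$. Define

$$\mathcal B=\{Z:|Z|\le 2\gamma D\},\qquad\mathcal P=\{Z:|Z_\ell|=r\text{ for all }\ell\}.$$

Members of $\mathcal P$ have size $\gamma D$, and $M\le|\mathcal P|\le|\mathcal B|\le V$.

Write an assignment to $N$ variables as $a=(u,a_1,\dots,a_K)$, where $u\in\{0,1\}^g$ and $a_\ell\in\{0,1\}^h$. Let $U_a$ be the set whose part in block $\ell$ is the codeword labeled $a_\ell$.

### Centers and Signs

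Each $u\in\{0,1\}^g$ receives a *center* $c_u\in\{0,1\}^D$ and a *sign* $\sigma_u\in\{1,-1\}$. The assignment $a=(u,a_1,\dots,a_K)$ is represented by the subcube

$$Q_a=\{c_u\oplus Z:Z\subseteq U_a\},$$

which has dimension $Ks$. We call $a$ *isolated* if $c_{u'}\notin Q_a\oplus\mathcal B$ for all $u'\ne u$.

**Lemma 4.1** Centers and signs with the following properties can be found deterministically in time $2^{O(D)}$.

1. For every subcube $C$ of dimension at most $Ks$, fewer than $q$ indices $u$ have $c_u\in C\oplus\mathcal B$.
2. For every subcube $C$, we have $\bigl(\sum_{u:c_u\in C}\sigma_u\bigr)^2\le V\cdot|\{u:c_u\in C\}|$.
3. At least half of all assignments are isolated.

**Proof:** We use the usual polynomial construction of limited independence (see [1]). Identify the indices $u$ with distinct elements of $GF(2^D)$. Choose two independent uniform polynomials of degree less than $q$ over this field. Let $c_u$ be the value of the first at $u$, and obtain $\sigma_u$ from one bit of the value of the second. The centers are uniform and $q$-wise independent. So are the signs, and the two families are independent of each other.

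If $C$ has dimension at most $Ks$, then

$$2^g\Pr[c_u\in C\oplus\mathcal B]\le 2^{g+\beta D-D}\,V\le V^{-5}.\tag{3}$$

Property 1 therefore fails for $C$ with probability at most $V^{-5q}\le 4^{-D}$.

For property 2, fix the centers and suppose that $\nu\ge 1$ indices have $c_u\in C$. The $q$-th moment of the sum of their signs is at most $(q\nu)^{q/2}$. By Markov's inequality, the property fails for $C$ with probability at most $(q/V)^{q/2}\le q^{q/2}4^{-D}$. There are $3^D$ subcubes, so properties 1 and 2 hold with probability $1-o(1)$.

For a fixed assignment $a$, condition on $c_u$. Pairwise independence and (3) show that $a$ fails to be isolated with probability at most $V^{-5}$. Property 3 thus fails with probability at most $2V^{-5}$.

Some pair of polynomials has all three properties. There are $2^{2qD}$ pairs, and each can be checked in time $2^{O(D)}$. ∎

These centers and signs are fixed from now on. They do not depend on the formula.

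### Bad Sets

Let $F$ be a CNF formula on the $N$ variables whose clauses have at most $\gamma K$ literals. Fix $u$.

A set $Z$ *decides* block $\ell$ if $|Z_\ell|>s-r$ and $Z_\ell$ is contained in a codeword. This codeword is unique, and its label gives values to the $h$ variables of the block. We call $Z$ *bad for $u$* if one of the following holds:

- (i) Some $Z_\ell$ is contained in no codeword.
- (ii) All literals of some clause are made false by $u$ and the blocks that $Z$ decides.

**Lemma 4.2** Every superset of a bad set is bad. Every bad set has a bad subset of size at most $\gamma D$.

**Proof:** Condition (i) passes to supersets. Suppose that $Z$ satisfies (ii), and that $Z'\supseteq Z$ does not satisfy (i). Then $Z'$ decides every block that $Z$ decides, with the same codeword. Hence $Z'$ satisfies (ii).

For the second claim, keep only the offending block in case (i), and only the blocks containing variables of the clause in case (ii). At most $\gamma K$ blocks remain. ∎

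### Clusters

The number $\eta M=\binom{s-r}{r}\binom sr^{K-1}$ is a positive integer. Put

$$L=2q\eta M+1,\qquad W=LV^3 .$$

*Cluster $u$* consists of the following records.

- **Signal.** For each $Z\in\mathcal P$, there are $L$ records at the point $c_u\oplus Z$, with total surplus $\sigma_u$. This is possible because $L$ is odd.
- **Ballast.** For each $Z\in\mathcal B$ that is bad for $u$, there are $W$ positive and $W$ negative records at $c_u\oplus Z$.

For a subcube $C$, let $p_u$ be the number of $Z\in\mathcal P$ with $c_u\oplus Z\in C$. Let $x_u$ be the number of records of cluster $u$ in $C$. Put $\mu=M$ if $F$ is satisfiable, and $\mu=\eta M$ otherwise.

**Lemma 4.3** For every subcube $C$ and every $u$, we have $p_u^2\le\mu x_u/L$. If $C$ has dimension greater than $Ks$ and $p_u>0$, then $x_u\ge 2W$.

**Proof:** Assume that $p_u>0$. Write $c_u\oplus C=\{Z:S\subseteq Z\subseteq U\}$, and choose $Z\in\mathcal P$ in this interval.

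Suppose that $U$ is bad. By Lemma 4.2 it has a bad subset $Y$ of size at most $\gamma D$. The set $Z\cup Y$ is bad, belongs to $\mathcal B$, and lies between $S$ and $U$. So $C$ contains ballast, and $x_u\ge 2W\ge Lp_u^2$. Both claims hold in this case.

Suppose that $U$ is not bad. Then $|U_\ell|\le s$ for all $\ell$, so the dimension of $C$ is at most $Ks$, and

$$p_u\le\prod_\ell\binom{|U_\ell|}{r}\le M .$$

If $U$ decides every block, then together with $u$ it gives a satisfying assignment. Hence, when $F$ is unsatisfiable, some $|U_\ell|$ is at most $s-r$, and $p_u\le\eta M$. In either case $p_u\le\mu$, and $x_u\ge Lp_u$ completes the proof. ∎

### The Database

Take the multiset union of all clusters, and make two copies of it. A new attribute $A_0$ is $0$ in the first copy and $1$ in the second. In the second copy, complement the objective. Call the result $\mathcal D(F)$. It has $d$ conditional attributes, and exactly half of its records are positive.

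**Theorem 4.1** The database $\mathcal D(F)$ has at most $2^{\alpha d}$ records. Given the centers and signs, it can be built in time $2^{\alpha d}(d+|F|)^{O(1)}$. It has the following properties.

1. Every conjunction has $\chi^2\le 2qM/L$.
2. If $F$ is unsatisfiable, every conjunction has $\chi^2<1$.
3. Let $a=(u,a_1,\dots,a_K)$ be an isolated satisfying assignment. Let $X_a$ be the conjunction that defines $Q_a$ and selects the copy in which the signal of cluster $u$ has positive surplus. The records meeting $X_a$ are exactly the signal records of cluster $u$ in that copy at $M$ points, and $\chi^2(X_a)\ge M/L\ge G$.

**Proof:** Since $L\le 3qV$, a cluster has at most $LV+2WV\le 9qV^5$ records. Therefore

$$n\le 18q\,2^gV^5\le 18q\,2^{(\alpha-\theta)D}\le 2^{\alpha d}.$$

Badness can be tested in polynomial time, which gives the bound on the construction time.

A conjunction that does not test $A_0$ has surplus $0$. Consider a conjunction that tests $A_0$ and is met by $x>0$ records. Let $C$ be its subcube on the other attributes. Then $x=\sum_u x_u\le n/2$, and the surplus is $\pm w$, where $w=\sum_u\sigma_up_u$. By (1), the $\chi^2$ value lies between $w^2/x$ and $2w^2/x$. We claim that

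$$w^2/x\le q\mu/L.\tag{4}$$

Let $\nu$ be the number of indices with $p_u>0$.

*Case 1: $C$ has dimension at most $Ks$.* Lemma 4.1(1) gives $\nu<q$. By the Cauchy–Schwarz inequality and Lemma 4.3,

$$w^2\le q\sum_up_u^2\le q\mu x/L .$$

*Case 2: $C$ has dimension greater than $Ks$.* Lemma 4.3 gives $x\ge 2W\nu$. We also have

$$w=\sum_{Z\in\mathcal P}\ \sum_{u:\,c_u\in C\oplus Z}\sigma_u .$$

Each $C\oplus Z$ is a subcube, and each inner sum has at most $\nu$ terms. Lemma 4.1(2) gives $|w|\le V\sqrt{V\nu}$. Thus $w^2\le V^3\nu\le x/(2L)$.

This proves (4), so every $\chi^2$ value is at most $2q\mu/L$. Property 1 follows from $\mu\le M$, and property 2 from the choice of $L$.

For property 3, the set $U_a$ is not bad for $u$. By Lemma 4.2 none of its subsets is bad, so $Q_a$ contains no ballast of cluster $u$. It contains exactly $M$ signal points of this cluster. Since $a$ is isolated, it contains no record of another cluster. Hence $X_a$ is met by $LM$ records with surplus $M$, and

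$$\chi^2(X_a)\ge\frac ML\ge\frac1{3q\eta}\ge G.\qquad∎$$

## 5 Lower Bounds

In both theorems below we may assume that $\alpha\le 2/3$, because $E$ is constant beyond that value. We may also assume that $\epsilon\le 1/2$ and that $G$ is an integer. We use the parameters of Section 4.

### Branch-and-Bound with Optimistic Estimates

**Theorem 5.1** Let $0<\alpha\le 1$, $\epsilon>0$ and $G\ge 1$ be constants. For infinitely many $d$, there is a database with $d$ conditional attributes, $n\le 2^{\alpha d}$ and $\rho^*\ge 2^{-\alpha d}$ for which every $G$-certificate has at least $2^{(E(\alpha)-\epsilon)d}$ cells.

**Proof:** Take $\mathcal D(F)$, where $F$ has no clauses. Every isolated assignment $a$ gives a conjunction $X_a$ as in Theorem 4.1(3). There are at least $2^{N-1}$ of them, and $\rho^*\ge G/n\ge 2^{-\alpha d}$.

Call the $L$ signal records of one cluster at one point of one copy a *group*. Each $X_a$ selects $M$ groups of surplus $1$ and nothing else. Two such conjunctions from different clusters share no group. Two from the same cluster have different codewords in some block, so they share at most $\eta M$ groups. In particular, the $X_a$ are distinct.

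Suppose that a cell contains $j=5qG$ of them. Since $j\eta\le 1$, the number $p$ of groups selected by their disjunction satisfies

$$p\ge jM-\binom j2\eta M\ge\frac{jM}{2}.$$

The disjunction is met by $Lp\le n/2$ records and has surplus $p$. By (1), its value is at least

$$\frac pL\ge\frac{5qGM}{2L}>G\cdot\frac{2qM}{L}.$$

By Theorem 4.1(1), this exceeds $G$ times the optimum, a contradiction.

Every cell therefore contains fewer than $5qG$ of the $X_a$. There are at least $2^{N-1}/(5qG)$ cells, and (2) gives the result for large $K$. ∎

### Arbitrary Algorithms

**Theorem 5.2** Let $0<\alpha\le 1$, $\epsilon>0$ and $G\ge 1$ be constants. Consider databases with $d$ conditional attributes and at most $2^{\alpha d}$ records, half of which are positive. Suppose that a deterministic algorithm distinguishes the following cases in time $O(2^{(E(\alpha)-\epsilon)d})$:

- Some conjunction has $\chi^2\ge G$.
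- Every conjunction has $\chi^2<1$.

Then Weak SETH is false.

**Proof:** We proceed in three steps.

*Step 1: preprocessing and narrow clauses.* Compute the centers and signs, and the set $I\subseteq\{0,1\}^N$ of isolated assignments. We cover the cube by shifts of $I$, as in [10]. A uniform shift covers at least half of any given set in expectation. Greedy selection thus finds $N+1$ vectors $z$ such that the sets $I\oplus z$ cover $\{0,1\}^N$. All this preprocessing takes time at most $2^{cN}$, for a constant $c\ge 1$, and is independent of the formula.

Let $F$ have $N$ variables and clauses of width at most $k=\lfloor\gamma K\rfloor$. For each chosen $z$, form $F_z(a)=F(a\oplus z)$ by negating variables. Run the assumed algorithm on $\mathcal D(F_z)$, stopping it at its time bound, and accept if some run reports the first case.

If $F$ is unsatisfiable, every database falls under the second case. If $F$ is satisfiable, some $F_z$ has an isolated satisfying assignment, and its database falls under the first case. The answer is therefore correct.

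We have $\alpha=E(\alpha)-H(\beta)\le E(\alpha)-\epsilon$, so building the databases fits within the same exponent. By (2) and $E(\alpha)<2$,

$$(E(\alpha)-\epsilon)\,d\le(1-\epsilon/4)\,N .$$

After preprocessing, $F$ is thus decided in time $2^{(1-\epsilon/4)N}(N+|F|)^{O(1)}$.

*Step 2: clauses of any width.* We apply the width reduction of Schuler [16]. Remove tautological clauses and repeated literals. While some clause has more than $k$ literals, select $k$ of them and branch. In the first branch, shorten the clause to these literals. In the second, set them all to false and simplify. A formula is satisfiable exactly when one of its two children is.

Suppose that there are $f$ clauses. A path takes the first branch at most $f$ times, and the second at most $j=\lfloor N/k\rfloor$ times. A leaf is determined by the positions of the second branches on its path, so there are at most $(f+j+1)^j$ leaves. Since $k=\Theta(N)$, the number $j$ is bounded by a constant. We obtain polynomially many formulas of width at most $k$, each regarded as a formula on all $N$ variables. The time bound of Step 1 therefore holds for every CNF formula on $N$ variables.

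*Step 3: paying for the preprocessing.* Let $F$ have $v$ variables. Choose the largest $K$ for which $N\le v/(2c)$, so that $N\ge v/(2c)-O(1)$. Preprocess once. Then enumerate the assignments to $v-N$ variables, and apply Step 2 to each remaining formula. The total time is

$$2^{v/2}+2^{v-\epsilon N/4}(v+|F|)^{O(1)}\le 2^{(1-\epsilon/(8c))v}(v+|F|)^{O(1)},$$

which contradicts Weak SETH. ∎

By repeating each call, the same reduction turns a bounded-error algorithm into a bounded-error algorithm for satisfiability with the same saving.

### Other Tasks and Criteria

Theorem 5.2 covers the three tasks posed in [13]: finding the best rule, listing the best few rules, and reporting the rules above a constant cutoff of at least $1$, such as the 95% cutoff $3.84$. For the last task, even deciding whether such a rule exists is covered. The theorem also covers approximation within any constant factor. These conclusions hold under the promise $\rho^*\ge 2^{-\alpha d}$ as well, since the first case satisfies it and a returned rule can be checked.

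On our databases the classes are balanced. The gini gain, the interclass variance and the squared correlation coefficient are then fixed multiples of $\chi^2$ for a given $n$. The information gain in bits lies between $\chi^2/(2n)$ and $\chi^2/n$, because

$$\lambda^2/2\le 1-H\bigl((1+\lambda)/2\bigr)\le\lambda^2\qquad(|\lambda|\le 1).$$

Since $G$ is arbitrary, both lower bounds hold for all these criteria. A single round with $\tau=0$ optimizes any of them in time $O^*(n+T(d,n))$, which matches the lower bounds as a function of $n$ and $d$.

## 6 Conclusion

We have determined the worst-case exponent of branch-and-bound search with optimistic estimates for correlated association rules, for every database size $2^{\alpha d}$ with constant $0<\alpha\le 1$. The convexity bound of Morishita and Nakaya attains this exponent once projections are merged and the search is suitably ordered. Sharper optimistic estimates may help on particular data, but they cannot lower it. Under Weak SETH, no other deterministic method can. The same exponent holds for interclass variance, for which [13] asked for an effective pruning rule.

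Our lower bounds allow a constant approximation factor. It remains to determine the exponent when a factor of $2^{\delta d}$ is allowed.
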